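# Where does the diagonal go? A coupling proof of the generalised Hanson-Wright inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the generalised Hanson-Wright inequality of Sansford, Whiteley and Rubin-Delanchy [1]. An explicit construction in the plane shows that the centred bilinear form, diagonal included, is a constant multiple of a conditional expectation of the same form in two *independent Gaussian* vectors. Jensen's inequality and one Gaussian integral then give the result. The argument needs no decoupling inequality, no Bernstein-type estimate and no induction over coordinates. It also shortens the proof of the dot-product concentration theorem in [1].

## 1 Introduction

**Bilinear forms in data geometry.** Distances and angles in a point-cloud are determined by dot products, which in many statistical models take the form $\mathbf X^\top\mathbf A\mathbf X'$. The generalised Hanson-Wright (GHW) inequality [1, Thm 1] controls this form when the coordinate pairs $(X_j,X_j')$ are sub-Gaussian and independent across $j$, with arbitrary dependence inside each pair. It underlies the results of [1] on latent topology, and the case $\mathbf X=\mathbf X'$ is the classical Hanson-Wright (HW) inequality [2, 3].

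**The cost of separating the diagonal.** The proofs in [1, 3–7] solve two concentration problems and then combine the answers. The diagonal of $\mathbf A$ is handled by a sub-exponential estimate. The remainder is handled by decoupling or, in Ziemann's proof of the HW inequality [7], by inductively replacing coordinates with Gaussians. The latter is the simplest earlier argument we know of. We show that an exact identity, resting on one pointwise comparison of densities, deals with the whole matrix at once.

**Contributions.**

- In section 2 we state this identity (lemma 1) and obtain from it the GHW inequality at full strength, with an explicit constant.
- In section 3 we recover the concentration theorem for the random function model [1, Thm 2], together with a finite-sample bound. Two terms replace the eight terms and five supporting lemmas of the original proof.

The inequality itself is known, and appears before [1] in work of Park, Wang and Lim [4, 5]. Our contribution is the proof. Appendix A compares it with earlier proofs and credits the classical devices it uses. Appendices B and C contain the complete arguments.

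**Notation and conventions.** Let $[n]=\{1,\dots,n\}$ and $\|X\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\mathbb E[|X|^q]^{1/q}$. We use $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_{\mathrm F}$ for the Frobenius norm. The symbols $\Omega$ and $O_{\mathbb P}$ have their usual meanings as $n\to\infty$. The probability space is enlarged when independent auxiliary variables are needed.

## 2 The generalised Hanson-Wright inequality from a Gaussian coupling

We exclude the cases $K=0$ and $\mathbf A=0$ below, since the form then vanishes.

**Theorem 1** ([1, Thm 1]). *Suppose $(X_1,X_1'),\dots,(X_p,X_p')$ are independent pairs of real random variables, each variable having mean zero and sub-Gaussian norm at most $K$. Put $\mathbf X=(X_j)_{j\in[p]}$ and $\mathbf X'=(X_j')_{j\in[p]}$. For every $\mathbf A\in\mathbb R^{p\times p}$ and $t\ge0$,*

$$
\mathbb P\left(\left|\mathbf X^\top\mathbf A\mathbf X'-\mathbb E[\mathbf X^\top\mathbf A\mathbf X']\right|>t\right)\le2\exp\left[-c\min\left\{\frac{t^2}{K^4\|\mathbf A\|_{\mathrm F}^2},\frac{t}{K^2\|\mathbf A\|}\right\}\right],
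$$

*where $c=1/(4\cdot40^4)$.*

Write $L=40K$, and let $\mathcal F$ be the $\sigma$-field generated by $(\mathbf X,\mathbf X')$.

**Lemma 1.** *In the setting of theorem 1, there are standard Gaussian vectors $\mathbf G,\mathbf G'\in\mathbb R^p$, independent of each other, such that*

$$
\mathbf X=L\,\mathbb E[\mathbf G\mid\mathcal F],\qquad \mathbf X'=L\,\mathbb E[\mathbf G'\mid\mathcal F],\tag{1}
$$

$$
\mathbf X\mathbf X'^\top-\mathbb E[\mathbf X\mathbf X'^\top]=L^2\,\mathbb E[\mathbf G\mathbf G'^\top\mid\mathcal F].\tag{2}
$$

By (2) and Jensen's inequality, theorem 1 reduces to computing the moment generating function of $\mathbf G^\top\mathbf A\mathbf G'$.

**How the coupling works.** Toss two independent biased coins to decide whether to keep $X_j$ and whether to keep $X_j'$, setting discarded values to zero. If anything is kept, add Gaussian noise. This outcome contributes a density lying below the standard Gaussian density on $\mathbb R^2$. If nothing is kept, sample from the missing mass. The result $(G_j,G_j')$ is exactly standard Gaussian.

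A product $X_iX_j'$ survives when two different coins succeed, and this has the same probability for $i=j$ as for $i\ne j$. That is why the diagonal needs no estimate of its own. The centring in (2) is then forced by $\mathbb E[G_jG_j']=0$.

## 3 Concentration of dot products in the random function model

**Model definition.** Fix points $z_1,\dots,z_n$ in a set $\mathcal Z$. The model of [1] is

$$
\mathbf Y_i=\boldsymbol\Sigma(z_i)^{1/2}\mathbf X(z_i)+\boldsymbol\mu(z_i)+\sigma\mathbf E_i\in\mathbb R^p,\qquad i\in[n].
$$

The nonzero positive semidefinite matrices $\boldsymbol\Sigma(z_i)$, the vectors $\boldsymbol\mu(z_i)$ and the number $\sigma\ge0$ are deterministic. The random ingredients satisfy the following, with $K$ not depending on $n$.

**A1.** The $p$ coordinate functions of $\mathbf X(\cdot)$ are independent. Each $X_k(z)$ has mean zero, variance one and sub-Gaussian norm at most $K$.

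**A2.** The $np$ entries of $\mathbf E_1,\dots,\mathbf E_n$ are independent of one another and of $\mathbf X(\cdot)$. Each has mean zero, variance one and sub-Gaussian norm at most $K$.

**Uniform concentration.** Define the smallest ambient intrinsic dimension and the normalised deviations by

$$
p_*=\min_{i\in[n]}\frac{\operatorname{tr}\boldsymbol\Sigma(z_i)}{\|\boldsymbol\Sigma(z_i)\|},\qquad
\Delta_{ij}=\frac{\mathbf Y_i\cdot\mathbf Y_j-\mathbb E[\mathbf Y_i\cdot\mathbf Y_j]}{\mathbb E[\|\mathbf Y_i\|^2]^{1/2}\,\mathbb E[\|\mathbf Y_j\|^2]^{1/2}}.
$$

**Theorem 2.** *Under A1 and A2, with $L=40K$, for all $s\ge0$,*

$$
\mathbb P\left(\max_{i,j\in[n]}|\Delta_{ij}|>(L^2+L)s\right)\le4n^2\exp\left[-\frac{p_*}{4}\min\{s^2,s\}\right].\tag{3}
$$

*In particular, if $p_*\in\Omega(\log n)$, then $\max_{i,j\in[n]}|\Delta_{ij}|\in O_{\mathbb P}\big(\sqrt{\log n/p_*}\big)$.*

The last assertion is [1, Thm 2]. Taking $\boldsymbol\Sigma$ constant, $\boldsymbol\mu=0$, $\sigma=0$ and the $\mathbf X(z_i)$ i.i.d. gives the near-orthogonality statement [1, Prop. 1].

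## 4 Limitations and outlook

We chose the numerical constants to be easy to check. They are much worse than those available for quadratic forms in [7, 8]. On the other hand, the coupling does not depend on $\mathbf A$ and is not tied to the exponential function. Applying Jensen's inequality to (2) gives

$$
\mathbb E\,\Phi\big(\mathbf X\mathbf X'^\top-\mathbb E[\mathbf X\mathbf X'^\top]\big)\le\mathbb E\,\Phi\big(L^2\mathbf G\mathbf G'^\top\big)
$$

for every convex $\Phi:\mathbb R^{p\times p}\to\mathbb R$. Thus Gaussian moment bounds for suprema of bilinear forms, or for forms with coefficients in a normed space, transfer directly to dependent pairs.

# Appendices

## A Related work

**Proofs by decoupling.** Rudelson and Vershynin [3] apply Bernstein's inequality to the diagonal, decouple the remainder by a random partition of the indices, and then pass to Gaussian variables. The proof in [1] adapts the first steps to pairs and refers to [3] for the rest. Park, Wang and Lim [5] use the same division to prove a sparse extension. Chen et al. [6, App. B.2] give a short derivation of theorem 1 by decoupling pair indices, with Bernstein's inequality and the classical HW inequality as inputs.

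**Proofs by replacement.** Ziemann [7] removes decoupling when $\mathbf X=\mathbf X'$. His argument and ours both use a Gaussian integral and a Chernoff bound. The other steps compare as follows.

| Step | Ziemann [7] | This paper |
|---|---|---|
| Input required from the $\psi_2$ bound | $\mathbb Ee^{\lambda X}\le e^{CK^2\lambda^2}$ for all $\lambda$ | One exponential moment |
| Passage to Gaussians | Induction through mixed Gaussian and non-Gaussian forms | One coupling in $\mathbb R^2$ |
| Estimate for the diagonal | Moment expansion of $\mathbb Ee^{\lambda(X^2-\mathbb EX^2)}$ | Not needed |
| Recombination | Cauchy-Schwarz, and a norm bound for the off-diagonal matrix | Not needed |

Skórski [8] obtains sharp constants for quadratic forms in variables whose variance and variance proxy both equal one. He combines replacement with a considerably longer analysis of tilted distributions.

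**Sources of the coupling.** Comparing with a Gaussian through a conditional expectation is classical. The standard example is $\mathbb E[G\mid\operatorname{sign}G]=\sqrt{2/\pi}\,\operatorname{sign}G$ [9, Ch. 4], and Strassen [10] showed that such representations are equivalent to domination in convex order. Identities like (1), with some absolute constant, therefore follow from van Handel's sub-Gaussian comparison theorem; see [11]. They do not determine $\mathbb E[G_jG_j'\mid\mathcal F]$, which is needed for (2). Moment comparisons between sub-Gaussian and Gaussian quadratic forms are also known, through decoupling, symmetrisation and contraction [12].

Completing a dominated measure with a residual distribution is the splitting device associated with Doeblin and Nummelin [13]. Density bounds for the sum of a sub-Gaussian and a Gaussian variable appear in [14, Lemma 2.9]. Bernoulli selectors are familiar from decoupling [3], where they partition the indices and discard the diagonal. We have not seen these devices combined to give (2). None of the results cited in this appendix is used below.

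## B Proofs for section 2

**Proof of lemma 1.** Rescale so that $K=1/5$ and $L=8$. First consider a single pair $Z=(X,X')$. Since $\mathbb E[X^{2k}]\le(2k/25)^k$ and $k^k\le e^kk!$, the exponential series gives $\mathbb Ee^{2X^2}\le\sum_{k\ge0}(4e/25)^k\le2$. The same holds for $X'$, so $\mathbb Ee^{\|Z\|^2}\le2$ by Cauchy-Schwarz.

Take $\delta,\delta'\sim\mathrm{Bernoulli}(1/8)$ and $\xi=(\xi_1,\xi_2)\sim\mathcal N(0,\tfrac12\mathbf I_2)$, with $Z,\delta,\delta',\xi$ independent. Set

$$
V=(\delta X,\delta'X'),\qquad H=\{\delta+\delta'>0\},
$$

so that $\mathbb P(H)\le1/4$. Because $\|w\|^2\le2\|w-V\|^2+2\|Z\|^2$, the measure $\mathbb P(V+\xi\in\cdot\,,\,H)$ on $\mathbb R^2$ has density

$$
f(w)=\frac1\pi\,\mathbb E\left[\mathbf 1_He^{-\|w-V\|^2}\right]\le\frac{e^{-\|w\|^2/2}}{\pi}\,\mathbb P(H)\,\mathbb Ee^{\|Z\|^2}\le\frac{e^{-\|w\|^2/2}}{2\pi}=:\varphi(w).
$$

Hence $(\varphi-f)/\mathbb P(H^c)$ is a probability density. Draw $R$ from it, independently of everything else. Let $(N,N')$ equal $\xi$ on $H$ and $R$ on $H^c$, and define

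$$
G=\delta X+N,\qquad G'=\delta'X'+N'.
$$

The pair $(G,G')$ equals $V+\xi$ on $H$ and $R$ on $H^c$, so its density is $f+(\varphi-f)=\varphi$. Thus $G$ and $G'$ are independent standard Gaussians.

The vector $(\delta,\delta',N,N')$ is square-integrable and independent of $Z$. Moreover, $\delta N'=\delta\xi_2$ and $\delta'N=\delta'\xi_1$ have mean zero. Therefore

$$
\mathbb E[G\mid Z]=\frac X8+\mathbb EN,\qquad
\mathbb E[G'\mid Z]=\frac{X'}8+\mathbb EN',\qquad
\mathbb E[GG'\mid Z]=\frac{XX'}{64}+\mathbb E[NN'].
$$

All three left-hand sides have mean zero, which forces $\mathbb EN=\mathbb EN'=0$ and $\mathbb E[NN']=-\mathbb E[XX']/64$. This proves the lemma for $p=1$.

For general $p$, apply the construction to each pair, using independent auxiliary variables. The pairs $(G_j,G_j')$ are then independent, both unconditionally and given $\mathcal F$. The case $p=1$ gives (1) and the diagonal entries of (2). For $i\ne j$, conditional independence gives $\mathbb E[G_iG_j'\mid\mathcal F]=X_iX_j'/64$, while $\mathbb E[X_iX_j']=0$. ∎

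**Proof of theorem 1.** By (2),

$$
S:=L^{-2}\left(\mathbf X^\top\mathbf A\mathbf X'-\mathbb E[\mathbf X^\top\mathbf A\mathbf X']\right)=\mathbb E[\mathbf G^\top\mathbf A\mathbf G'\mid\mathcal F].
$$

Let $a_1,\dots,a_p$ be the singular values of $\mathbf A$. For $|\lambda|\le1/(2\|\mathbf A\|)$,

$$
\mathbb Ee^{\lambda S}\le\mathbb Ee^{\lambda\mathbf G^\top\mathbf A\mathbf G'}=\mathbb Ee^{\lambda^2\|\mathbf A^\top\mathbf G\|^2/2}=\prod_{k=1}^p(1-\lambda^2a_k^2)^{-1/2}\le e^{\lambda^2\|\mathbf A\|_{\mathrm F}^2}.
$$

The four steps use Jensen's inequality, integration over $\mathbf G'$, rotation invariance of $\mathbf G$, and $(1-x)^{-1/2}\le e^x$ on $[0,1/4]$.

Given $s\ge0$, choose $\lambda=\frac12\min\{s/\|\mathbf A\|_{\mathrm F}^2,\,1/\|\mathbf A\|\}$, so that $\lambda^2\|\mathbf A\|_{\mathrm F}^2\le\lambda s/2$. Markov's inequality applied to $e^{\pm\lambda S}$ gives

$$
\mathbb P(|S|>s)\le2e^{-\lambda s/2}=2\exp\left[-\frac14\min\left\{\frac{s^2}{\|\mathbf A\|_{\mathrm F}^2},\frac s{\|\mathbf A\|}\right\}\right].\tag{4}
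$$

Take $s=t/(40K)^2$. ∎

## C Proofs for section 3

**Proof of theorem 2.** Put $m_i=\mathbb E[\|\mathbf Y_i\|^2]=\operatorname{tr}\boldsymbol\Sigma(z_i)+p\sigma^2+\|\boldsymbol\mu(z_i)\|^2$. Stacking signal and noise gives $m_i^{-1/2}\mathbf Y_i=\mathbf B_i\mathbf W_i+\mathbf b_i$, where

$$
\mathbf W_i=\begin{pmatrix}\mathbf X(z_i)\\ \mathbf E_i\end{pmatrix},\qquad
\mathbf B_i=m_i^{-1/2}\begin{pmatrix}\boldsymbol\Sigma(z_i)^{1/2}&\sigma\mathbf I_p\end{pmatrix},\qquad
\mathbf b_i=m_i^{-1/2}\boldsymbol\mu(z_i).
$$

Since $p_*\|\boldsymbol\Sigma(z_i)\|\le\operatorname{tr}\boldsymbol\Sigma(z_i)$ and $p_*\le p$,

$$
\|\mathbf B_i\|_{\mathrm F}^2+\|\mathbf b_i\|^2=1,\qquad\|\mathbf B_i\|^2=\frac{\|\boldsymbol\Sigma(z_i)\|+\sigma^2}{m_i}\le\frac1{p_*}.\tag{5}
$$

Fix $i,j\in[n]$, possibly equal. Set $\mathbf A=\mathbf B_i^\top\mathbf B_j$, $\mathbf u=\mathbf B_i^\top\mathbf b_j$ and $\mathbf v=\mathbf B_j^\top\mathbf b_i$. Then $\Delta_{ij}=Q+T$, where

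$$
Q=\mathbf W_i^\top\mathbf A\mathbf W_j-\mathbb E[\mathbf W_i^\top\mathbf A\mathbf W_j],\qquad T=\mathbf u\cdot\mathbf W_i+\mathbf v\cdot\mathbf W_j.
$$

By (5), each of $\|\mathbf A\|$, $\|\mathbf A\|_{\mathrm F}^2$, $\|\mathbf u\|^2$ and $\|\mathbf v\|^2$ is at most $1/p_*$. By A1 and A2, the $2p$ coordinate pairs of $(\mathbf W_i,\mathbf W_j)$ satisfy the hypotheses of theorem 1. Hence (4) yields

$$
\mathbb P(|Q|>L^2s)\le2e^{-p_*\min\{s^2,s\}/4}.
$$

Applying (1) to $(\mathbf W_i,\mathbf W_j)$ and using Jensen's inequality, we have for every real $\lambda$

$$
\mathbb Ee^{\lambda T/L}\le\mathbb Ee^{\lambda(\mathbf u\cdot\mathbf G+\mathbf v\cdot\mathbf G')}\le e^{\lambda^2/p_*}.
$$

Markov's inequality with $\lambda=\pm p_*s/2$ gives $\mathbb P(|T|>Ls)\le2e^{-p_*s^2/4}$. A union bound over the two terms and the $n^2$ choices of $(i,j)$ proves (3).

Finally, suppose that $p_*\ge\beta^2\log n$ for some $\beta>0$ and all $n\ge n_0\ge2$. For $M\ge\beta$, the choice $s=M\sqrt{\log n/p_*}$ satisfies $p_*\min\{s^2,s\}\ge M\beta\log n$. The right-hand side of (3) is then at most $4n^{2-M\beta/4}$, which tends to zero as $M\to\infty$, uniformly over $n\ge n_0$. ∎
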